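\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Solving convex inequalities at the speed of consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much longer a network needs to agree on a solution of private convex inequalities than to agree on an arbitrary point. We study the distributed primal--dual flow with zero objective, for strictly feasible and possibly nonsmooth inequalities over a time-varying directed graph. If plain consensus has exponent $\lambda$, then under the usual conditions $\int b=\infty$ and $\int b^2<\infty$ on the gain $b$, all agents approach a common solution with error $O(e^{-\lambda t})$, however badly the inequalities are conditioned. Square integrability is necessary for this conclusion. For constant gains there is a threshold of order $\lambda/\kappa$, where $\kappa$ is the Slater condition number. Below it, the exponent is at least $\lambda/2$ after an explicitly bounded transient. Above it, the exponent can drop to $O(\lambda/\kappa^2)$, which is also the worst-case limit of all projection and subgradient flows.
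\end{abstract}

\begin{IEEEkeywords}
Multi-agent systems; Convex inequalities; Convergence rate; Primal--dual dynamics.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} distributed algorithms for multi-agent systems (MASs) consist of a consensus protocol and a local correction. The protocol alone converges exponentially, with an exponent $\lambda$ determined by the communication graph. The corrections pull different agents in different directions, so one expects the whole algorithm to be slower by a factor that reflects the conditioning of the problem.

The known rates for convex feasibility have this form. Projected consensus was analyzed in \cite{NOP}, where a linear rate was obtained for uniform weights. An exponential rate for general time-varying weights was proved in \cite{NL}. Both rates deteriorate with the regularity constant of the constraint sets. Continuous-time algorithms based on projections or subgradients were developed in \cite{SJH,LJW,LJW2}.

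Lu, Jing and Wang \cite{LJW} give two flows with a common gain $b(t)$, which is required to satisfy $\int b=\infty$ and $\int b^2<\infty$. The first solves inequalities $g_i(x)\le0$ by descending along $\max\{g_i,0\}$. The second minimizes a sum of costs under these inequalities, with one private multiplier per agent. What happens when the second flow is given the first problem, that is, when all costs are zero? The general theory is not encouraging. Without strict convexity, saddle flows may oscillate \cite{HL}, and in \cite{HOBD} the Lagrangian is augmented in order to treat feasibility problems. Moreover, a gain such as $1/(t+1)$ suggests a polynomial rate at best.

We show that under Slater's condition the unmodified flow converges with the full exponent $\lambda$. Neither the inequalities nor the gain enter the exponent, and the condition $\int b^2<\infty$ is exactly what is needed for the bound $O(e^{-\lambda t})$. We also give a uniform estimate for small constant gains. For instance, with $n$ linear inequalities of condition number $\kappa$ on a fixed undirected graph, the distance to the solution set is reduced by a factor $\varepsilon$ in time
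\[
O\big(\lambda^{-1}[\,n\kappa^2\ln(2\kappa)+\ln(1/\varepsilon)\,]\big).
\]
In contrast, we prove that projection and subgradient flows need time $\Omega(\lambda^{-1}\kappa^2\ln(1/\varepsilon))$ in the worst case, whatever their gains. The primal--dual flow is just as slow when its gain is too large.

The closest ideas come from finite termination of centralized iterations under Slater's condition: the reflection method of Motzkin and Schoenberg \cite{MS}, Spingarn's method \cite{Sp}, and the Douglas--Rachford algorithm \cite{BDNP}. Lemma~\ref{lem:key} adapts the observation of \cite{MS} that reflections in faces through a point preserve the distance to that point. The averaging in Lemma~\ref{lem:decay} is related to the argument of \cite{Sp,BDNP}. Our rate is not a consequence of termination, however, since on a network the multipliers may stay positive forever (Example~\ref{ex:square}). Termination can be forced by tightening the constraints \cite{DI} or by perceptron steps of prescribed length \cite{BT}. Such devices move a nearly feasible state by an amount that is not proportional to its error, so they do not yield an estimate relative to the initial error, as Theorem~\ref{th:two} does.

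Section~\ref{sec:form} describes the model, and Section~\ref{sec:main} contains the two rate theorems and their proofs. Section~\ref{sec:unb} treats unbalanced graphs. Lower bounds are proved in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_1$ is the 1-norm, and $\mathbf 1$ is the vector of ones. The subdifferential of $g$ is $\partial g$. A symbol without its agent index denotes the stacked vector. $P_{\mathcal T_\Omega(z)}$ is the projection onto the tangent cone of $\Omega$ at $z$. Time arguments and differentials are omitted when they are clear.

\section{Problem formulation}\label{sec:form}

\subsection{Communication graph}

There are $n\ge2$ agents. Agent $i$ receives information from agent $j$ with a locally integrable weight $a_{ij}(t)\ge0$, and $L(t)$ is the associated Laplacian. We use the two graph assumptions of \cite{LJW}.

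\begin{assumption}\label{as:bal}
$\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$ for all $i$ and $t$.
\end{assumption}

\begin{assumption}\label{as:con}
For some $\delta,T>0$, the edges $(j,i)$ that satisfy $\int_t^{t+T}a_{ij}\ge\delta$ for all $t\ge0$ form a strongly connected graph.
\end{assumption}

Let $\Phi(t,s)$ be the transition matrix of the consensus system $\dot x=-L(t)x$. It is doubly stochastic, so $\|\Phi(t,s)\|\le1$. By \cite[Lemma 3]{LJW}, which rests on \cite{MG}, there are $H\ge1$ and $\lambda>0$ with
\begin{equation}\label{eq:mix}
\big\|\Phi(t,s)-\tfrac1n\mathbf 1\mathbf 1^T\big\|\le He^{-\lambda(t-s)},\qquad t\ge s\ge0.
\end{equation}
We fix \emph{any} pair $(H,\lambda)$ for which \eqref{eq:mix} holds. On a fixed undirected graph one can take $H=1$ and let $\lambda$ be the algebraic connectivity.

\subsection{Convex inequalities}

Agent $i$ knows a convex function $g_i:\R^m\to\R$. The agents must agree on a point of
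\[
X=\{p\in\R^m: g_i(p)\le0,\ i=1,\dots,n\}.
\]

\begin{assumption}[Slater's condition]\label{as:sl}
There are $y\in\R^m$ and $\sigma>0$ with $g_i(y)\le-\sigma$ for all $i$.
\end{assumption}

We assume neither smoothness nor a global bound on the subgradients.

\subsection{The primal--dual multi-agent system}

With zero costs, algorithm (26) of \cite{LJW} reads
\begin{equation}\label{eq:flow}
\begin{split}
\dot x_i&=\sum_j a_{ij}(t)(x_j-x_i)-b(t)z_i\xi_i,\qquad \xi_i\in\partial g_i(x_i),\\
\dot z_i&=P_{\mathcal T_{\Omega_i}(z_i)}[\,b(t)g_i(x_i)\,].
\end{split}
\end{equation}
Here $z_i\in\Omega_i=\{s\in\R:0\le s\le\bar z_i\}$ with $0<\bar z_i\le\infty$. Throughout, $b$ is positive and non-increasing, and $\int_0^\infty b=\infty$. A solution is a locally absolutely continuous curve that satisfies \eqref{eq:flow} almost everywhere, with measurable $\xi_i$. Existence is standard \cite{AC}, and our results hold for every solution.

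Choose $R>0$ with $R^2\ge\sum_i\|x_i(0)-y\|^2+\|z(0)\|^2$. Let $B$ be the closed ball of radius $R$ about $y$, and let $K>0$ bound the norms of the subgradients of all $g_i$ on $B$. The condition number and the gain threshold are
\[
\kappa=\max\Big\{1,\frac{KR}{\sigma}\Big\},\qquad b_*=\frac{\lambda}{14HK\kappa}.
\]
For $p\in\R^m$, put
\[
V_p(t)=\sum_i\|x_i(t)-p\|^2+\|z(t)\|^2,\qquad d(t)=\min_{p\in X}\sqrt{V_p(t)}.
\]
Thus $d$ is the distance to the set of feasible consensus states with zero multipliers.

The uniform estimate involves one more quantity. Consider the extreme points of the sets $\partial g_i(p)$, $p\in B$. Let $N_i$ be the least number of sets of diameter at most $K/(16\kappa)$ that cover all of them, and let $N=\sum_iN_i$. For linear inequalities, $N=n$. For maxima of affine functions, $N$ is at most the total number of pieces. In all cases $N\le n(1+64\kappa)^m$.

\section{Main results}\label{sec:main}

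The first theorem identifies the asymptotic rate.

\begin{theorem}\label{th:one}
Let Assumptions~\ref{as:bal}--\ref{as:sl} hold.
\begin{enumerate}
\item[(i)] For every solution of \eqref{eq:flow} there is $x^*\in X$ such that $r(t):=\sqrt{V_{x^*}(t)}$ is non-increasing and tends to zero. Moreover, $d\le r\le2d$.
\item[(ii)] If $\lim_{t\to\infty}b(t)<b_*$, then there is a constant $C$, depending on the solution, such that
\[
r(t)\le C\exp\Big(-\lambda t+\frac{12H^2K^2\kappa}{\lambda}\int_0^tb^2\Big).
\]
In particular, $\int_0^\infty b^2<\infty$ implies $\|x_i(t)-x^*\|=O(e^{-\lambda t})$ for all $i$.
\item[(iii)] For every gain with $\int_0^\infty b^2=\infty$, there is an instance with two agents, a fixed graph and linear inequalities that has a solution with $e^{\lambda t}\|x_1(t)-x_2(t)\|\to\infty$.
\end{enumerate}
\end{theorem}

The second theorem is uniform over the initial states allowed by $R$. Put
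\[
\Lambda=1+10\kappa\ln(128\kappa H).
\]

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:bal}--\ref{as:sl} hold, let $\bar z_i>R$ for all $i$, and let $b\le b_*$ be constant. Then, for all $t\ge0$,
\begin{equation}\label{eq:two}
r(t)\le r(0)\min\big\{2e^{-Kbt/(10\kappa)},\ e^{-\mu(t-T_0)}\big\},
\end{equation}
where
\[
\mu=\lambda-7HK\kappa b\ge\frac\lambda2,\qquad T_0=\frac{(2N+1)\Lambda}{Kb}.
\]
\end{theorem}

Both proofs compare the total error with the disagreement. Near the limit, the local terms exchange energy between the average state and the multipliers, but dissipate almost none of it. Since this energy tends to zero, it must already be bounded by a multiple of the squared disagreement. The local terms are then a small perturbation of the consensus system.

Replacing $(g_i,b,\sigma)$ by $(g_i/K,Kb,\sigma/K)$ does not change the solutions, so \emph{we take $K=1$ in the proofs}. Let $\bar x=\frac1n\sum_ix_i$ and $v_i=x_i-\bar x$. Then
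\begin{equation}\label{eq:split}
V_p=n\|\bar x-p\|^2+\|v\|^2+\|z\|^2.
\end{equation}
Assumption~\ref{as:bal} gives $\mathbf 1^TL=0$ and $L+L^T\succeq0$. Hence
\begin{equation}\label{eq:mean}
n\dot{\bar x}=-b\sum_iz_i\xi_i,\qquad
\frac12\frac{d}{dt}\|v\|^2\le-b\sum_iz_i\ip{\xi_i}{v_i}.
\end{equation}
The multipliers always satisfy $z_i\dot z_i\le bz_ig_i(x_i)$, and
\begin{equation}\label{eq:z}
z_i\dot z_i=bz_ig_i(x_i),\quad \dot z_i\ge bg_i(x_i)\qquad\text{when }z_i<\bar z_i.
\end{equation}
Together with the subgradient inequality, these relations give
\begin{equation}\label{eq:energy}
\tfrac12\dot V_p\le-b\sum_iz_i\big[\ip{\xi_i}{x_i-p}-g_i(x_i)\big]\le b\sum_iz_ig_i(p).
\end{equation}
So $V_p$ is non-increasing for $p\in X$. In particular $V_y\le R^2$, which implies $x_i\in B$, $\|\xi_i\|\le1$ and $\|z\|\le R$. Variation of constants now yields, for $t\ge s$,
\begin{equation}\label{eq:duh}
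\|v(t)\|\le\min\{1,He^{-\lambda(t-s)}\}\|v(s)\|+H\int_s^te^{-\lambda(t-u)}b(u)\|z(u)\|\,du.
\end{equation}

\begin{lemma}\label{lem:conv}
Statement (i) of Theorem~\ref{th:one} holds, and
\begin{equation}\label{eq:tail}
\int_t^\infty b\|z\|_1\le\kappa\,r(t),\qquad t\ge0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Taking $p=y$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:slater}
2\sigma\int_t^\infty b\|z\|_1\le V_y(t)-V_y(\infty).
\end{equation}
Thus $b\|z\|_1$ is integrable. By \eqref{eq:mean}, $\bar x$ has a limit $x^*\in B$, and by \eqref{eq:duh}, $v\to0$. Since $V_y$ converges, \eqref{eq:split} shows that $\|z\|$ converges. Its limit is zero because $\int b=\infty$. If $g_i(x^*)>0$, then \eqref{eq:z} gives $\dot z_i\ge bg_i(x^*)/2$ for large $t$, contradicting $z_i\to0$. Hence $x^*\in X$, and $r$ is non-increasing with limit zero.

For $p\in X$ we have $\sqrt n\|x^*-p\|=\sqrt{V_p(\infty)}\le\sqrt{V_p(t)}$. The triangle inequality gives $r\le2\sqrt{V_p}$, so $d\le r\le2d$. It also gives $\sqrt{V_y(t)}-\sqrt{V_y(\infty)}\le r(t)$. The right side of \eqref{eq:slater} is therefore at most $2Rr(t)$, which proves \eqref{eq:tail}.
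\end{IEEEproof}

In the remaining lemmas, $t_0$ is a time such that
\[
b(t)\le b_*\quad\text{and}\quad z_i(t)<\bar z_i\qquad\text{for all $i$ and all }t\ge t_0.
\]
Such a time exists in Theorem~\ref{th:one}(ii), and $t_0=0$ works in Theorem~\ref{th:two}. Define
\[
D_i(t)=\ip{\xi_i(t)}{x_i(t)-x^*}-g_i(x_i(t))\ge0.
\]
We call a time $t\ge t_0$ \emph{regular} if $r(t)\le6\kappa\|v(t)\|$, and \emph{exceptional} otherwise.

\begin{lemma}\label{lem:key}
Let $t\ge t_0$. Suppose that $D_i(u)\le r(t)/(8\kappa)$ for all $i$ and $u\ge t$ with $z_i(u)>0$. Then $t$ is regular.
\end{lemma}

\begin{IEEEproof}
Let $S=r^2-\|v\|^2=n\|\bar x-x^*\|^2+\|z\|^2$. By the equalities in \eqref{eq:mean} and \eqref{eq:z},
\[
-\dot S=2b\sum_iz_i\big(D_i-\ip{\xi_i}{v_i}\big).
\]
For $u\ge t$, \eqref{eq:duh} gives
\[
\|v(u)\|\le\|v(t)\|+\frac{Hb_*}{\lambda}r(t)=\|v(t)\|+\frac{r(t)}{14\kappa}.
\]
Integrate over $[t,\infty)$ and use $S\to0$ and \eqref{eq:tail}. At time $t$ we obtain
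\[
r^2-\|v\|^2\le2\kappa r\Big(\frac r{8\kappa}+\frac r{14\kappa}+\|v\|\Big)\le\frac{r^2}2+2\kappa r\|v\|.
\]
Since $\|v\|^2\le\kappa r\|v\|$, it follows that $r^2\le6\kappa r\|v\|$.
\end{IEEEproof}

\begin{lemma}\label{lem:reg}
If every time in $[s,t]$ is regular, then
\[
\|v(t)\|\le H\|v(s)\|\,e^{-(\lambda-6H\kappa b(s))(t-s)}.
\]
\end{lemma}

\begin{IEEEproof}
On $[s,t]$ we have $b\|z\|\le6\kappa b(s)\|v\|$. Insert this into \eqref{eq:duh} and apply Gronwall's inequality to $e^{\lambda u}\|v(u)\|$.
\end{IEEEproof}

The next two lemmas control the exceptional times. They are needed only for Theorem~\ref{th:two}.

\begin{lemma}\label{lem:decay}
For $t\ge s\ge t_0$,
\[
r(t)\le2r(s)\exp\Big(-\frac1{10\kappa}\int_s^tb\Big).
\]
\end{lemma}

\begin{IEEEproof}
Fix $s$, and put
\[
w=\bar x-x^*,\qquad\tau(t)=\int_s^tb,\qquad I(t)=\int_s^tbw,\qquad E=\int_s^\infty b\|v\|.
\]
Integrating \eqref{eq:duh} and using \eqref{eq:tail}, we get
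\[
E\le b_*H\lambda^{-1}(1+\kappa)r(s)\le r(s)/7.
\]
The subgradient inequality at $x_i(t)$, evaluated at $x_i(u)$, gives
\[
\ip{\xi_i(t)}{w(u)}\le g_i(x_i(u))+D_i(t)+\|v(u)\|.
\]
Multiply by $b(u)$ and integrate over $[s,t]$. By \eqref{eq:z}, $\int_s^tbg_i(x_i)\le z_i(t)$. Therefore
\begin{equation}\label{eq:pair}
\ip{\xi_i(t)}{I(t)}\le z_i(t)+\tau(t)D_i(t)+E.
\end{equation}

Consider $W=2n\ip{I}{w}-\tau r^2$. By \eqref{eq:energy}, $-\frac d{dt}r^2\ge2b\sum_iz_iD_i$. When we differentiate $W$ using \eqref{eq:mean} and \eqref{eq:pair}, the terms containing $D_i$ cancel:
\[
\begin{split}
\dot W&\ge b\big(2n\|w\|^2-2\|z\|^2-2E\|z\|_1-r^2\big)\\
&=b\big(n\|w\|^2-3\|z\|^2-\|v\|^2-2E\|z\|_1\big).
\end{split}
\]
We have $W(s)=0$ and $W\le2n\ip Iw-\tau n\|w\|^2\le n\|I\|^2/\tau$. Hence
\[
\begin{split}
n\int_s^tb(u)\Big\|w(u)-\frac{I(t)}{\tau(t)}\Big\|^2du
&=n\int_s^tb\|w\|^2-\frac{n\|I(t)\|^2}{\tau(t)}\\
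&\le\int_s^\infty b\big(3\|z\|^2+\|v\|^2+2E\|z\|_1\big).
\end{split}
\]
As $t\to\infty$, $I(t)/\tau(t)\to0$, because $w\to0$ and $\tau\to\infty$. By Fatou's lemma, $n\int_s^\infty b\|w\|^2$ obeys the same bound. With \eqref{eq:split} and \eqref{eq:tail}, this gives
\[
\begin{split}
J(s):=\int_s^\infty br^2&\le\int_s^\infty b\big(4\|z\|^2+2\|v\|^2+2E\|z\|_1\big)\\
&\le\Big(4\kappa+\frac27+\frac{2\kappa}7\Big)r(s)^2\le5\kappa\,r(s)^2.
\end{split}
\]
This holds for every $s\ge t_0$, so $\dot J\le-bJ/(5\kappa)$. If $\tau(t)\ge5\kappa$, choose $t'$ with $\tau(t')=\tau(t)-5\kappa$. Since $r$ is non-increasing,
\[
5\kappa\,r(t)^2\le J(t')\le5\kappa\,r(s)^2e^{1-\tau(t)/(5\kappa)}.
\]
The inequality between the outer terms also holds when $\tau(t)<5\kappa$, by monotonicity of $r$. Taking square roots completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
A set of exceptional times in which any two elements $t<t'$ satisfy $\int_t^{t'}b\ge\Lambda$ has at most $N$ elements.
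\end{lemma}

\begin{IEEEproof}
For each exceptional $t$, Lemma~\ref{lem:key} provides an agent $i$, a time $u\ge t$ and $\xi\in\partial g_i(x_i(u))$ such that
\begin{equation}\label{eq:wit}
z_i(u)>0,\qquad D:=\ip{\xi}{x_i(u)-x^*}-g_i(x_i(u))>\frac{r(t)}{8\kappa}.
\end{equation}
Since $D$ is affine in $\xi$, we may take $\xi$ to be an extreme point of the subdifferential. Suppose that the set has more than $N$ elements. Then two of them, $t<t'$, have data $(i,u,\xi,D)$ and $(i,u',\xi',D')$ with the same agent and with $\|\xi-\xi'\|\le1/(16\kappa)$.

Put $\epsilon=r(t)/(64\kappa)>0$, and define $t''$ by $\int_t^{t''}b=\Lambda-1$. Lemma~\ref{lem:decay} gives $r\le\epsilon$ on $[t'',\infty)$. If $g_i(x^*)<-2\epsilon$, then $g_i(x_i)<-\epsilon$ on this interval. Since $z_i(t'')\le\epsilon$ and $\int_{t''}^{t'}b\ge1$, the multiplier $z_i$ would vanish on $[t',\infty)$, contrary to $z_i(u')>0$. Hence $g_i(x^*)\ge-2\epsilon$, and
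\[
D'\le2\|x_i(u')-x^*\|-g_i(x^*)\le4\epsilon.
\]
The subgradient inequality for $\xi'$ reads $g_i(x_i(u))\ge\ip{\xi'}{x_i(u)-x^*}-D'$. Consequently,
\[
D\le\ip{\xi-\xi'}{x_i(u)-x^*}+D'\le\frac{r(t)}{16\kappa}+4\epsilon=\frac{r(t)}{8\kappa},
\]
which contradicts \eqref{eq:wit}.
\end{IEEEproof}

We now prove the two theorems.

\begin{IEEEproof}[Proof of Theorem~\ref{th:one}]
Statement (i) is contained in Lemma~\ref{lem:conv}, and (iii) is proved in Example~\ref{ex:square}. We prove (ii) in two parts.

\textbf{Part 1: all large times are regular.} If $g_i(x^*)<0$, then eventually $g_i(x_i)\le g_i(x^*)/2$. Since $\int b=\infty$, the multiplier $z_i$ vanishes from some time on.

If $g_i(x^*)=0$, put $h=x_i-x^*$. The subgradient inequality at $x_i$ gives
\[
D_i\le g_i(x^*+2h)-2g_i(x^*+h)=o(\|h\|).
\]
Indeed, the difference quotients of $g_i$ at $x^*$ decrease to the directional derivative $g_i'(x^*;\cdot)$, which is continuous and positively homogeneous. By Dini's theorem the convergence is uniform on the unit sphere, so $g_i(x^*+h)=g_i'(x^*;h)+o(\|h\|)$. (This estimate is the semismoothness of convex functions \cite{Mi}.)

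For $u\ge t$ we have $\|x_i(u)-x^*\|\le r(t)$, and $r(t)\to0$. Thus Lemma~\ref{lem:key} applies for all large $t$. Choose $t_1\ge t_0$ such that all $t\ge t_1$ are regular, and such that $z_i=0$ on $[t_1,\infty)$ whenever $g_i(x^*)<0$.

\textbf{Part 2: the exponent.} Let $t\ge t_1$. Since $6H\kappa b_*\le\lambda/2$, Lemma~\ref{lem:reg} gives
\[
\int_t^\infty\|v\|\le2H\lambda^{-1}\|v(t)\|.
\]
If $g_i(x^*)=0$, then $|\dot z_i|\le b|g_i(x_i)|\le b\|x_i-x^*\|$. The other multipliers are zero. Hence $\|\dot z\|\le br\le6\kappa b\|v\|$ on $[t_1,\infty)$. Integrating from $t$ to infinity gains a factor $b$ in the bound on $z$:
\[
\|z(t)\|\le12\kappa H\lambda^{-1}b(t)\|v(t)\|.
\]
Inserting this into \eqref{eq:duh} and applying Gronwall's inequality, we obtain
\[
\|v(t)\|\le H\|v(t_1)\|\exp\Big(-\lambda(t-t_1)+\frac{12H^2\kappa}\lambda\int_{t_1}^tb^2\Big).
\]
Since $r\le6\kappa\|v\|$ on $[t_1,\infty)$, statement (ii) follows.
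\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:two}]
The first bound in \eqref{eq:two} is Lemma~\ref{lem:decay}. For the second, let $\ell=\Lambda/b$ and consider the intervals $[k\ell,(k+1)\ell]$, $k\ge0$. Apply Lemma~\ref{lem:count} separately to even and odd $k$. It shows that at most $2N$ of these intervals contain an exceptional time. On each of the others, Lemma~\ref{lem:reg} gives
\[
r((k+1)\ell)\le6\kappa He^{-(\lambda-6H\kappa b)\ell}r(k\ell)\le e^{-\mu\ell}r(k\ell),
\]
because $6\kappa H\le e^\Lambda\le e^{H\kappa b\ell}$. At least $t/\ell-1-2N$ such intervals lie in $[0,t]$. As $r$ is non-increasing, the second bound follows.
\end{IEEEproof}

\begin{remark}
If $z(0)=0$ and all agents start in $X$, then they stay in $X$ and \eqref{eq:flow} is plain consensus. No rate better than that of plain consensus can therefore hold for all initial states. On a fixed undirected graph, the bound $O(e^{-\lambda t})$ is attained for every strictly feasible system of inequalities.
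\end{remark}

\begin{remark}
With $b=b_*$, Theorem~\ref{th:two} gives $d(t)\le\varepsilon d(0)$ after a time
\[
O\Big(\lambda^{-1}\min\big\{H\kappa^2\ln(2/\varepsilon),\ NH\kappa^2\ln(2\kappa H)+\ln(2/\varepsilon)\big\}\Big).
\]
Choosing this gain requires bounds on the data. The vanishing gains of Theorem~\ref{th:one} require none, since they eventually fall below the threshold. For them we do not claim that $C$ is uniform in the initial state.
\end{remark}

\section{Extension to unbalanced graphs}\label{sec:unb}

Assumption~\ref{as:bal} can be removed when each agent knows its total outgoing weight. We use the push-sum technique \cite{KDG,NO} and a weighted quadratic function of the kind used in \cite{NL}. Keep the equation for $z_i$, and replace the first line of \eqref{eq:flow} by
\begin{equation}\label{eq:push}
\begin{split}
\dot\omega_i&=\sum_ja_{ij}\omega_j-\Big(\sum_ja_{ji}\Big)\omega_i,\qquad\omega_i(0)=1,\\
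\omega_i\dot x_i&=\sum_ja_{ij}\omega_j(x_j-x_i)-bz_i\xi_i.
\end{split}
\end{equation}

\begin{assumption}\label{as:bd}
There is $\bar a$ with $\sum_ja_{ji}(t)\le\bar a$ for all $i$ and $t$.
\end{assumption}

We first describe the consensus system that corresponds to \eqref{eq:push}. The transition matrix $\Psi$ of the equation for $\omega$ is column stochastic, so $\sum_i\omega_i=n$. The diagonal entries of $\Psi(t,s)$ are at least $e^{-\bar a(t-s)}$. For each edge $(j,i)$ in Assumption~\ref{as:con}, $\Psi_{ij}(t+T,t)\ge\delta e^{-\bar aT}$. By strong connectivity, all entries of $\Psi(t+nT,t)$ are at least
\[
\eta=\big(\min\{1,\delta\}e^{-\bar aT}\big)^n,
\]
and $\omega_i(t)\ge\eta$ for all $t\ge0$.

For $b=0$, the states have the row stochastic transition matrix $\widetilde\Phi_{ij}(t,s)=\Psi_{ij}(t,s)\omega_j(s)/\omega_i(t)$. It preserves the $\omega$-weighted mean. Over intervals of length $nT$ its entries are at least $\eta^2/n$, so it contracts the spread of the states geometrically. Define
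\[
\|x\|_t^2=\eta^{-1}\sum_i\omega_i(t)\|x_i\|^2.
\]
Then there are $H\ge1$ and $\lambda>0$ such that
\begin{equation}\label{eq:mix2}
\|\widetilde\Phi(t,s)v\|_t\le He^{-\lambda(t-s)}\|v\|_s\qquad\text{whenever }\sum_i\omega_i(s)v_i=0.
\end{equation}

\begin{theorem}\label{th:three}
Let Assumptions~\ref{as:con}--\ref{as:bd} hold, and let $(H,\lambda)$ be any pair satisfying \eqref{eq:mix2}. In the definitions of $R$ and $V_p$, measure the stacked states by $\|\cdot\|_t$, and replace $b,z,\bar z_i$ throughout by $b/\sqrt\eta$, $z/\sqrt\eta$, $\bar z_i/\sqrt\eta$. Then Theorem~\ref{th:one}(i),(ii) and Theorem~\ref{th:two} hold for \eqref{eq:push}. In particular, if $\int_0^\infty b^2<\infty$, all agents approach a common point of $X$ with error $O(e^{-\lambda t})$.
\end{theorem}

\begin{IEEEproof}
Put $\tilde\omega_i=\omega_i/\eta\ge1$ and $M=\sum_i\tilde\omega_i=n/\eta$. After the stated replacement, the multiplier equation is unchanged and \eqref{eq:push} holds with $\tilde\omega$ in place of $\omega$. Let $\bar x=M^{-1}\sum_i\tilde\omega_ix_i$ and $v_i=x_i-\bar x$. Then \eqref{eq:split} holds with $M$ in place of $n$. Differentiation gives $M\dot{\bar x}=-b\sum_iz_i\xi_i$ and, for fixed $p$,
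\[
\frac d{dt}\sum_i\tilde\omega_i\|x_i-p\|^2=-\sum_{i,j}a_{ij}\tilde\omega_j\|x_i-x_j\|^2-2b\sum_iz_i\ip{\xi_i}{x_i-p}.
\]
The sum on the left is stationary in $p$ at $p=\bar x$, so both relations in \eqref{eq:mean} hold. With $b=0$, the identity also shows that $\widetilde\Phi(t,s)$ is nonexpansive from $\|\cdot\|_s$ to $\|\cdot\|_t$.

Subtraction of the weighted mean is an orthogonal projection $\Pi_t$ for $\|\cdot\|_t$, and $\Pi_t\widetilde\Phi(t,s)=\widetilde\Phi(t,s)\Pi_s$. When $\|\xi_i\|\le1$, the input $(bz_i\xi_i/\tilde\omega_i)_i$ has weighted norm at most $b\|z\|$. Hence \eqref{eq:duh} follows from \eqref{eq:mix2}.

The proofs in Section~\ref{sec:main} use the graph only through \eqref{eq:mean} and \eqref{eq:duh}. Of the norm on stacked states, they use only \eqref{eq:split}, the triangle inequality, and the bound $\sum_i\|x_i\|^2\le\|x\|_t^2$, which holds because $\tilde\omega_i\ge1$. They therefore apply with $M$ in place of the coefficient $n$.
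\end{IEEEproof}

\section{Examples and lower bounds}\label{sec:ex}

All examples have two agents in $\R^2$ with $a_{12}=a_{21}=\lambda/2$, so \eqref{eq:mix} holds with $H=1$. The inequalities describe a wedge:
\[
g_i(p)=\ip{\nu_i}p,\qquad\nu_1=(\rho,c),\quad\nu_2=(\rho,-c),\quad c=\sqrt{1-\rho^2}.
\]
In the first three examples $0<\rho\le1/2$. Taking $y=(-Y,0)$ and $R=2Y$ with $Y$ large gives $K=1$ and $\kappa=2/\rho$. We let $\bar z_i=\infty$. Finite bounds can be accommodated by scaling the initial state down.

Let $\alpha$ be the mean of the first coordinates of $x_1$ and $x_2$, and let $\beta$ be the second coordinate of $(x_2-x_1)/2$. The curve $x_1=(\alpha,-\beta)$, $x_2=(\alpha,\beta)$, $z_1=z_2=q>0$ solves \eqref{eq:flow} exactly when
\begin{equation}\label{eq:wedge}
\dot\alpha=-b\rho q,\qquad\dot\beta=-\lambda\beta+bcq,\qquad\dot q=b(\rho\alpha-c\beta).
\end{equation}

\begin{example}[Projection and subgradient flows are slow]\label{ex:fejer}
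Consider any flow $\dot x_i=\sum_ja_{ij}(x_j-x_i)+\phi_i(t)$ in which the local term never pushes an agent away from a solution of its own inequality:
\begin{equation}\label{eq:fejer}
\ip{\phi_i}{x_i-p}\le0\qquad\text{whenever }g_i(p)\le0.
\end{equation}
This class contains algorithm (4) of \cite{LJW} and the projection flow of \cite{SJH}, with arbitrary nonnegative gains. We claim that, starting from $x_1=x_2=(1,0)$,
\begin{equation}\label{eq:barrier}
\max_i\operatorname{dist}(x_i(t),X)\ge c\,e^{-\lambda\rho^2t}=c\,e^{-4\lambda t/\kappa^2}.
\end{equation}

For a half-plane, \eqref{eq:fejer} forces $\phi_i=-k_i\nu_i$ with $k_i\ge0$, and $k_i=0$ when $g_i(x_i)<0$. By variation of constants, $x_2-x_1=A_1\nu_1-A_2\nu_2$ with $A_1(t),A_2(t)\ge0$. Since $\ip{\nu_1}{\nu_2}<0$, we get $\frac d{dt}g_i(x_i)\ge-k_i$. Thus $g_i(x_i)$ cannot decrease while it is negative, and it stays nonnegative. Averaging over the two agents gives $\rho\alpha-c\beta\ge0$.

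Let $k=(k_1+k_2)/2$ and $h=c\alpha+\rho\beta$. Then $\dot\alpha=-\rho k$ and $\dot\beta=-\lambda\beta+ck$, so
\[
\dot h=-\lambda\rho\beta,\qquad\beta=\rho h-c(\rho\alpha-c\beta)\le\rho h.
\]
Hence $h\ge ce^{-\lambda\rho^2t}$. Finally, $2h=\ip{(c,-\rho)}{x_1}+\ip{(c,\rho)}{x_2}$. The unit vectors $(c,\pm\rho)$ are nonnegative combinations of $\nu_1$ and $\nu_2$, so their inner products with points of $X$ are nonpositive. Therefore $h\le\max_i\operatorname{dist}(x_i,X)$, which proves \eqref{eq:barrier}.
\end{example}

\begin{example}[Square integrability is necessary]\label{ex:square}
Given a gain $b$, choose $\lambda>2b(0)$. In \eqref{eq:wedge}, the ratios $\pi=\alpha/\beta$ and $\zeta=q/\beta$ satisfy
\[
\dot\pi=(\lambda-bc\zeta)\pi-b\rho\zeta,\qquad
\dot\zeta=(\lambda-bc\zeta)\zeta-b(c-\rho\pi).
\]
On each side of the square $[0,1]^2$, this field has a nonnegative outward component. The square is therefore invariant backward in time. Solve backward from $(0,0)$ at times tending to infinity, and take a limit point of the resulting values at time zero. This produces a solution that stays in the square for all $t\ge0$.

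Since $c-\rho>1/3$, this solution satisfies $\dot\zeta\le\lambda\zeta-b/3$. Multiplying by $e^{-\lambda t}$ and integrating over $[t,t+1/\lambda]$ gives
\[
\zeta(t)\ge\frac{1-e^{-1}}{3\lambda}\,b(t+1/\lambda)\ge\frac{b(t+1/\lambda)}{5\lambda}>0.
\]
Define $\beta(t)=\exp\big(-\lambda t+c\int_0^tb\zeta\big)$, $\alpha=\pi\beta$ and $q=\zeta\beta$. This is a solution of \eqref{eq:wedge} with $q>0$, and
\[
e^{\lambda t}\|x_1(t)-x_2(t)\|\ge2\exp\Big(\frac1{6\lambda}\int_0^tb(s+1/\lambda)^2\,ds\Big).
\]
This proves Theorem~\ref{th:one}(iii).

The construction works for square integrable gains as well. Both multipliers stay positive, and $g_2(x_1)=g_1(x_2)=\rho\alpha+c\beta>0$ at all times. Thus the consensus rate can be attained even though no agent ever becomes feasible and the local terms never switch off.
\end{example}

\begin{example}[The threshold and the transient]\label{ex:thr}
Let $b$ be constant and $0<\theta<\lambda$. The functions
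\[
q=e^{-\theta t},\qquad\alpha=\frac{b\rho}{\theta}\,q,\qquad\beta=\frac{bc}{\lambda-\theta}\,q
\]
solve \eqref{eq:wedge} if $\chi(\theta):=\lambda\theta^2-\theta^3+b^2(\lambda\rho^2-\theta)=0$. We have $\chi(0)>0$, and $\chi(2\lambda\rho^2)<0$ when $b\ge2\lambda\rho$. So for every $b\ge4\lambda/\kappa$ there is a solution whose exponent is at most $8\lambda/\kappa^2$. For $b\le\lambda/(14\kappa)$, every solution has exponent at least $\lambda/2$ by Theorem~\ref{th:two}. For $H=1$, the threshold $b_*$ is therefore optimal up to an absolute factor.

Next, start \eqref{eq:flow} from $x_1=x_2=(1,0)$ and $z=0$, so that $d(0)=\sqrt2$. Since $0\in X$, we have $\|z\|^2\le2$, and hence $\dot\alpha=-b\rho\|z\|_1/2\ge-b\rho$. Points of $X$ have nonpositive first coordinate, so $d\ge\sqrt2\,\alpha$. It follows that $d(t)\ge d(0)/2$ until time $\kappa/(4b)$. Here Theorem~\ref{th:two} has $T_0=O(\kappa\ln\kappa/b)$, so the dependence of the transient on $\kappa$ and $b$ is optimal up to the logarithm.
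\end{example}

\begin{example}[Feasibility alone is not enough]\label{ex:slater}
Let $\rho=0$, so that $X$ is a line and Assumption~\ref{as:sl} fails. Let $\int_0^\infty b^2<\infty$, and choose $\lambda\ge2\int_0^\infty b^2$. Solve the linear system \eqref{eq:wedge} from $(\alpha,\beta,q)=(0,0,1)$. Since $\beta^2+q^2$ is non-increasing, $|q|\le1$. Therefore
\[
|q(t)-1|\le\int_0^\infty b(u)\int_0^ue^{-\lambda(u-s)}b(s)\,ds\,du\le\frac1\lambda\int_0^\infty b^2\le\frac12.
\]
Put $\tau=\int_0^tb$. Direct substitution shows that
\[
x_{1,2}=\big(0,\ \tfrac14\cos\tau\mp\beta\big),\qquad z_{1,2}=q\pm\tfrac14\sin\tau
\]
solves \eqref{eq:flow}, with both multipliers at least $1/4$. The average state oscillates forever. Theorem~2 in the arXiv version of \cite{LJW}, whose only feasibility assumption is $X\ne\emptyset$, thus needs an additional hypothesis. That theorem is not used here.
\end{example}

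\section{Conclusion}\label{sec:con}

With one private multiplier per agent, a network solves strictly feasible convex inequalities with the exponent of plain consensus. The conditioning of the inequalities affects the transient and the admissible size of the gain. Projection and subgradient flows pay for it in the exponent, and so does the primal--dual flow with a large gain. The results cover nonsmooth inequalities and time-varying directed graphs, with push-sum weights in the unbalanced case. It remains open whether the factor $N$ in the transient is necessary, and whether the multipliers vanish in finite time for almost every initial state when the inequalities are linear.

\end{document}
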